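# Learning Rationality in Potential Games with Global Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a stochastic active-set algorithm that fits the cost parameters of a quadratic potential game to observed play, with a global guarantee on every dataset. Each iteration draws random active sets and solves one convex program. With $p$ parameters, the loss comes within a factor $\chi(1+\epsilon)$ of the global minimum after $(1+1/\epsilon)^{O(p)}$ iterations, up to a logarithmic factor. The condition number $\chi$ does not grow with the number of observations, and it equals one for independent scalar decisions with a known common curvature. We prove that the iteration count is optimal in an oracle model, up to the constant in the exponent and the logarithm.

## I. Introduction

A regulator who wants to anticipate the effect of a toll or a tax needs a model of the agents' objectives. These objectives are private, so they must be inferred from past behavior. In a potential game [2], the equilibrium minimizes a single function, and a natural estimate is the parameter whose equilibria lie closest to the observations. The resulting least-squares loss $\mathcal L$ is neither smooth nor convex.

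Clarke, Dragotto, Fernández Fisac, and Stellato [1] minimize $\mathcal L$ by combining active sets with implicit differentiation. Their main theorem states that $\mathbf E\|\nabla g(\theta_T)\|\to0$, where $g$ is a smoothed version of $\mathcal L$. It gives no rate and does not bound the loss that is reached. In fact, the iterates can stay at a positive loss when a perfect fit exists (Section VI-C).

In this paper, we bound the loss itself, relative to its global minimum $\mathcal L^\star$. We treat costs that are affine in the parameters and constraints that are known. This is the class for which [1] verifies its assumptions, and it contains both of its applications. We make no assumption on how the observations were generated. Our contributions are the following.

1. We give an algorithm whose last iterate satisfies, for all $T$ and all $\epsilon>0$,
$$\mathbf E\,\mathcal L(\theta_T)\le\chi\left[(1+\epsilon)\mathcal L^\star+\mathcal L(\theta_0)\exp\left(-\frac{T}{2(1+8/\epsilon)^p}\right)\right].$$
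It needs no constraint qualification, strict complementarity, or bounded strategy sets.
2. We show that following it with the projected gradient steps of [1] yields their stationarity conclusion while keeping the global bound, up to an arbitrarily small error.
3. We prove a matching oracle lower bound for every $\epsilon>0$. We also show that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has a finite ratio once the constraints depend on the parameters.

## II. Related work

### A. Inverse equilibrium

Convex approaches minimize a violation of the optimality conditions [3], [4], a Fenchel–Young loss [5], or the agents' gains from deviating [6]. Some of these losses bound $\mathcal L$ from above [4], [6]. No convex loss can be comparable to $\mathcal L$ from both sides in general, because $\mathcal L$ can be bounded and nonconstant along a line. Aswani, Shen, and Siddiq [7] minimize $\mathcal L$ directly, prove NP-hardness, and propose a grid search. The size of a grid depends on the diameter of the parameter set, which does not enter our bound.

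### B. Stochastic methods

For implicit differentiation, the available results give convergence to generalized critical points [8] and finite-time Goldstein stationarity under linear constraints [9], [10]. Recent work on semialgebraic functions gives convergence of subgradient iterates [11] and stationarity rates [12]. All these guarantees are local.

### C. Approximation guarantees

With one nonnegative decision variable, our problem contains least-squares training of a rectified linear unit (ReLU). For $K$ arbitrary observations, Dey, Wang, and Xie [13] obtain the ratio $K/s$ in time $K^{O(s)}$. Constant ratios are known under distributional assumptions [14], but are NP-hard in general [15]. Exact minimization is W[1]-hard in the dimension [16].

In this special case $\chi=1$, so our theorem gives both a ratio $O(p)$ after logarithmically many iterations and a fixed-parameter approximation scheme. To our knowledge, no comparable guarantee was known for the equilibrium loss on arbitrary data.

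### D. Random sampling

Our proof borrows from work on minimizing the *number* of violated constraints, where ratios linear in the dimension [17], [18] and approximation schemes in fixed dimension [19] are known. Conditioning on a sample that contains no bad constraint goes back to Kearns and Li [17]. Proposition V.2 is a continuous version of the Clarkson–Shor argument [20] and of the sampling lemma [21], [22]. Exponential variables also turn sums into maxima in [23].

On the deterministic side, we use the natural residual [24], the identification of active constraints by thresholding [25], and a sensitivity argument in the style of [26]. Our additions are the comparison of $\mathcal L$ with a sum of quasiconvex functions, a descent method for such sums, and the matching lower bound.

## III. Problem formulation

Norms are Euclidean or spectral, and $\Pi_X$ is the projection onto $X$. The parameters lie in a nonempty closed convex set $\Theta\subseteq\mathbf R^p$. The dataset consists of $K$ pairs $(\bar x^k,\bar\mu^k)$ of a strategy profile and a context. The profiles are arbitrary and may be infeasible.

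**Definition III.1 (Equilibrium and loss).** In context $\bar\mu^k$, the agents play
$$x^k(\theta)=\operatorname*{argmin}_{x\in X^k}\ \tfrac12x^TR^k(\theta)x+c^k(\theta)^Tx,$$
where $X^k$ is a nonempty polyhedron and $R^k(\theta)$ is symmetric. We set
$$\mathcal L(\theta)=\frac1K\sum_{k=1}^K\|x^k(\theta)-\bar x^k\|^2,\qquad \mathcal L^\star=\inf_{\Theta}\mathcal L .$$

**Assumption 1 (Affine costs).** The maps $R^k$ and $c^k$ are affine, and $X^k$ does not depend on $\theta$. There are known constants $0<\alpha\le\beta$ such that $\alpha I\preceq R^k(\theta)\preceq\beta I$ for all $k$ and all $\theta\in\Theta$.

The affine family of [1] satisfies Assumption 1 on any compact convex set of nonnegative parameters.

We split the coordinates of a profile into *blocks* of size at most $m$, so that each constraint involves only one block. With private constraints, each agent is a block. With bound constraints, each coordinate is a block. A single block is always allowed.

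Let $a=(k,i)$ index block $i$ of observation $k$. We write $\bar x_a$ for the observed block and $X_a=\{x:A_ax\le b_a\}$ for its feasible set, with the rows of $A_a$ scaled to unit norm. For a set $W$ of rows, $A_{a,W}$ is the corresponding submatrix.

**Definition III.2 (Condition number).** Let $\kappa=\beta/\alpha$. Let $h\ge1$ be the smallest number that bounds the norm of the pseudoinverse $A_{a,W}^+$ for every $a$ and every linearly independent set of rows $W$. We define
$$\chi=m\kappa^2h^2 .$$

The constant $h$ is always finite. It plays the role of the bound on inverse KKT matrices in [1]. For bound constraints, $m=h=1$ and $\chi=\kappa^2$.

## IV. Our method

We assign a tolerance to each block of each observation. The tolerance determines which constraints may be active, and hence a convex set of parameters.

### A. Quasiconvex formulation

Let $\gamma=2/(\alpha+\beta)$, and define the affine maps
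$$z^k(\theta)=\bar x^k-\gamma\big(R^k(\theta)\bar x^k+c^k(\theta)\big),$$
with blocks $z_a(\theta)$. Let $\delta_a=\operatorname{dist}(\bar x_a,X_a)$. The *active set at tolerance* $\tau\ge0$ is
$$Z_a(\tau)=\{j:(b_a-A_a\bar x_a)_j\le\tau\}.$$
For $\tau<\delta_a$, let $C_a(\tau)=\emptyset$. For $\tau\ge\delta_a$, let
$$C_a(\tau)=\big\{\theta\in\Theta:\ \|z_a(\theta)-\bar x_a-A_{a,Z_a(\tau)}^T\lambda\|\le\tau\ \text{ for some }\lambda\ge0\big\}.\tag{1}$$

These sets are closed, convex, and nondecreasing in $\tau$. Since $Z_a$ is constant immediately to the right of each $\tau$, we also have $C_a(\tau)=\bigcap_{\tau'>\tau}C_a(\tau')$. We can therefore define, on $\Theta$,
$$f_a(\theta)=\min\{\tau^2:\theta\in C_a(\tau)\},\qquad G(\theta)=\sum_af_a(\theta).$$
Each $f_a$ is finite, nonnegative, and quasiconvex, with $\{f_a\le\tau^2\}=C_a(\tau)$. Evaluating it takes one nonnegative least-squares problem for each of the nested sets $Z_a(\tau)$. The sum $G$ is in general not quasiconvex.

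### B. The algorithm

> **Algorithm 1: Random active-set algorithm**
>
> **Input:** the data, a point $\theta_0\in\Theta$, and the number of iterations $T$.
>
> For $t=0,\dots,T-1$:
> 1. Draw independent exponential variables $E_a$ with mean one.
> 2. Set $\tau_a=\sqrt{E_a\,G(\theta_t)/(2p)}$ and form the active sets $Z_a(\tau_a)$.
> 3. Let $\theta'$ be the projection of $\theta_t$ onto $\bigcap_aC_a(\tau_a)$, or $\theta'=\theta_t$ if this set is empty.
> 4. Set $\theta_{t+1}=\theta'$ if $G(\theta')<G(\theta_t)$, and $\theta_{t+1}=\theta_t$ otherwise.
>
> **Return** $\theta_T$.

Step 3 is one convex program in $\theta$ and the multipliers, with the second-order cone constraints (1). Unlike a step of [1], it involves the whole dataset. As in [1], we assume that convex subproblems are solved exactly. The algorithm needs no knowledge of $h$, $\mathcal L^\star$, or a target accuracy.

## V. Convergence analysis

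We first compare $G$ with $\mathcal L$. We then show that Algorithm 1 minimizes $G$ globally.

**Proposition V.1.** *Under Assumption 1, there is a constant $\sigma>0$ such that $G\le\sigma\mathcal L\le\chi G$ on $\Theta$.*

*Proof.* Fix $\theta\in\Theta$ and let $r_a=\|\bar x_a-\Pi_{X_a}z_a(\theta)\|$. The map
$$x\mapsto\Pi_{X^k}\big(x-\gamma(R^k(\theta)x+c^k(\theta))\big)$$
is a contraction with factor $\zeta=(\kappa-1)/(\kappa+1)$ and fixed point $x^k(\theta)$. The projection acts block by block, so the triangle inequality gives
$$(1-\zeta)^2K\mathcal L(\theta)\le\sum_ar_a^2\le(1+\zeta)^2K\mathcal L(\theta).\tag{2}$$
We will prove that
$$f_a(\theta)\le r_a^2\le mh^2f_a(\theta).\tag{3}$$
Since $(1+\zeta)/(1-\zeta)=\kappa$, the result then follows with $\sigma=(1+\zeta)^2K$. We drop the index $a$ and write $z=z_a(\theta)$ and $y=\Pi_Xz$.

For the first inequality, note that $r=\|y-\bar x\|\ge\delta$. We have $z-y=A^T\lambda$, where $\lambda\ge0$ is supported on the constraints active at $y$. The rows have unit norm, so these constraints have slack at most $r$ at $\bar x$ and belong to $Z(r)$. Also, $\|z-\bar x-A^T\lambda\|=r$. Hence $\theta\in C(r)$.

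For the second inequality, let $\theta\in C(\tau)$, with $Z=Z(\tau)$ and $\lambda$ as in (1). Define
$$z'=\bar x+A_Z^T\lambda,\qquad b'_j=\begin{cases}(A\bar x)_j,&j\in Z,\\ b_j,&j\notin Z.\end{cases}$$
By the KKT conditions, $\bar x$ is the projection of $z'$ onto $\{x:Ax\le b'\}$. Moreover, $\|z-z'\|\le\tau$. The slacks at $\bar x$ of the constraints in $Z$ lie in $[-\delta,\tau]$, so $\|b-b'\|_\infty\le\tau$.

For $s\in[0,1]$, let $(z(s),b(s))=(1-s)(z',b')+s(z,b)$. Let $y(s)$ be the projection of $z(s)$ onto $\{x:Ax\le b(s)\}$, which is nonempty because it contains $(1-s)\bar x+sy$. Then $y(0)=\bar x$ and $y(1)=y$.

By Carathéodory's theorem, the multiplier at $y(s)$ can be supported on a linearly independent set $W$ of active rows, possibly empty. In that case,
$$y(s)=(I-A_W^+A_W)z(s)+A_W^+b_W(s).\tag{4}$$
For fixed $W$, this expression and its multiplier are affine in $s$. They therefore satisfy the KKT conditions on a closed, possibly empty, interval. Finitely many such intervals cover $[0,1]$, so $y(\cdot)$ is continuous and piecewise affine.

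The two terms in (4) lie in orthogonal subspaces, and the first vanishes if $|W|=m$. Thus, on each piece,
$$\|\dot y(s)\|^2\le\big(\mathbf 1\{|W|<m\}+|W|h^2\big)\tau^2\le mh^2\tau^2 .$$
Integrating gives $r^2\le mh^2\tau^2$, which proves (3). ∎

The next two propositions use only that the $f_a$ are finite and nonnegative, with closed convex sublevel sets.

Fix $\theta,\theta^\circ\in\Theta$. For a vector $w\ge0$, let $P(w)$ be the projection of $\theta$ onto
$$D(w)=\bigcap_aD_a(w_a),\qquad D_a(w_a)=\{\phi\in\Theta:f_a(\phi)\le f_a(\theta^\circ)+w_a\}.$$
This set contains $\theta^\circ$. The map $P$ is measurable, since $P(w)$ is the limit of its values at the upward dyadic roundings of $w$. Define
$$V(\phi)=\sum_a\big(f_a(\phi)-f_a(\theta^\circ)\big)_+,$$
so that $G(\phi)\le G(\theta^\circ)+V(\phi)$. We write $w\sim\operatorname{Exp}(\rho)$ if the entries of $w$ are independent exponential variables with rate $\rho$.

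**Proposition V.2.** *Let $0<\rho\le\rho'$ and $w\sim\operatorname{Exp}(\rho)$.*

1. *There is a coupling with $w'\sim\operatorname{Exp}(\rho')$ such that $\Pr[P(w)=P(w')\mid w']\ge(\rho/\rho')^p$.*
2. *We have $\mathbf E\,V(P(w))\le p/\rho$.*

*Proof.* We first show that at most $p$ constraints determine $P(w')$. Let $O$ be the set of points of $\Theta$ that are strictly closer to $\theta$ than $P(w')$ is. The convex sets $O$ and $D_a(w'_a)$, taken over all $a$, have no common point. By Helly's theorem, some subfamily of at most $p+1$ of them has no common point. It must include $O$, since all the other sets contain $\theta^\circ$. Hence there is an index set $B=B(w')$ with $|B|\le p$ such that $P(w')$ is the projection of $\theta$ onto
$$D_B=\Theta\cap\bigcap_{a\in B}D_a(w'_a).$$

If $\rho'=\rho$, take $w'=w$. Otherwise, draw $\tilde w\sim\operatorname{Exp}(\rho'-\rho)$ independently of $w$, and set $w'_a=\min(w_a,\tilde w_a)$. Then $w'\sim\operatorname{Exp}(\rho')$. The events $\{w_a=w'_a\}$ have probability $\rho/\rho'$ and are independent of each other and of $w'$. If they occur for all $a\in B$, then $D(w')\subseteq D(w)\subseteq D_B$, and so $P(w)=P(w')$. This proves the first claim.

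In the same coupling, $P(w)=P(w')$ holds exactly when $P(w)\in D(w')$. This is the event that $\tilde w_a\ge f_a(P(w))-f_a(\theta^\circ)$ for all $a$. Writing $s=\rho'-\rho>0$, its probability given $w$ is $e^{-sV(P(w))}$. The first claim now yields
$$\mathbf E\,\frac{1-e^{-sV(P(w))}}{s}\le\frac{1-(1+s/\rho)^{-p}}{s}\le\frac p\rho .$$
Letting $s\downarrow0$ and applying Fatou's lemma proves the second claim. ∎

Let $G_t=G(\theta_t)$ and $G^\star=\inf_\Theta G$.

**Proposition V.3.** *For every $\epsilon>0$, on the event $G_t>(1+\epsilon)G^\star$,*
$$\mathbf E[G_{t+1}-G^\star\mid\theta_t]\le\left(1-\frac1{2(1+8/\epsilon)^p}\right)(G_t-G^\star).$$

*Proof.* Condition on $\theta=\theta_t$, and fix $\theta^\circ\in\Theta$ with $G(\theta^\circ)<G_t$. Let
$$u=G(\theta^\circ)/G_t,\qquad\Delta=(1-u)G_t,\qquad\rho=2p/G_t.$$
The squared tolerances have law $\operatorname{Exp}(\rho)$. The event that $\tau_a^2\ge f_a(\theta^\circ)$ for all $a$ therefore has probability $e^{-\rho G(\theta^\circ)}=e^{-2pu}$.

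Given this event, the differences $w_a=\tau_a^2-f_a(\theta^\circ)$ again have law $\operatorname{Exp}(\rho)$, by memorylessness, and Step 3 returns $P(w)$. Since Step 4 never increases $G$,
$$\mathbf E[G_t-G_{t+1}]\ge e^{-2pu}\,\mathbf E\big(\Delta-V(P(w))\big)_+ .$$

Take $\rho'=\rho/(1-u)$, so that $p/\rho'=\Delta/2$. We apply the first part of Proposition V.2, and then the second part at rate $\rho'$:
$$\mathbf E\big(\Delta-V(P(w))\big)_+\ge(1-u)^p\,\mathbf E\big(\Delta-V(P(w'))\big)_+\ge(1-u)^p\,\frac\Delta2 .$$
It follows that
$$\mathbf E[G_t-G_{t+1}]\ge\tfrac12\big((1-u)e^{-2u}\big)^p\,\Delta .\tag{5}$$

Letting $G(\theta^\circ)\to G^\star$ shows that (5) also holds with $u=G^\star/G_t<1/(1+\epsilon)$ and $\Delta=G_t-G^\star$. By convexity, $e^{2u}\le1+7u$ on $[0,1]$. Hence
$$\frac{e^{2u}}{1-u}\le1+\frac{8u}{1-u}\le1+\frac8\epsilon,$$
and the claim follows from (5). ∎

We can now prove the main result.

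**Theorem V.1.** *Let Assumption 1 hold. For every dataset, every $\theta_0\in\Theta$, every $T\ge0$, and every $\epsilon>0$, Algorithm 1 satisfies*
$$\mathbf E\big(\mathcal L(\theta_T)-\chi(1+\epsilon)\mathcal L^\star\big)_+\le\chi\,\mathcal L(\theta_0)\exp\left(-\frac{T}{2(1+8/\epsilon)^p}\right).\tag{6}$$
*Moreover, $\limsup_{T\to\infty}\mathcal L(\theta_T)\le\chi\mathcal L^\star$ almost surely.*

*Proof.* Let $\psi=\frac12(1+8/\epsilon)^{-p}$ and
$$Y_t=(G_t-G^\star)\,\mathbf 1\{G_t>(1+\epsilon)G^\star\}.$$
If $Y_t=0$, then $Y_{t+1}=0$, because $G_t$ is nonincreasing. Otherwise Proposition V.3 applies. In both cases $\mathbf E[Y_{t+1}\mid\theta_t]\le(1-\psi)Y_t$, so $\mathbf E\,Y_T\le e^{-\psi T}G_0$.

Proposition V.1 gives $G_0\le\sigma\mathcal L(\theta_0)$, $G^\star\le\sigma\mathcal L^\star$, and
$$\mathcal L(\theta_T)\le\frac\chi\sigma G_T\le\frac\chi\sigma\big((1+\epsilon)G^\star+Y_T\big).$$
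Together these prove (6).

Finally, $\lim_T\mathbf E\,G_T\le(1+\epsilon)G^\star$ for every $\epsilon>0$. Since $G_T\ge G^\star$ is nonincreasing, $G_T\to G^\star$ almost surely, which gives the last claim. ∎

The algorithm does not depend on $\epsilon$, so a single run has all of the following guarantees.

- With $\epsilon=8p$, the convergence is linear at an absolute rate:
$$\mathbf E\,\mathcal L(\theta_T)\le\chi\big[(1+8p)\mathcal L^\star+e^{-T/6}\mathcal L(\theta_0)\big].$$
- With $\epsilon=16p/\log T$ and $T\ge2$,
$$\mathbf E\,\mathcal L(\theta_T)\le\chi\big[(1+16p/\log T)\mathcal L^\star+e^{-\sqrt T/2}\mathcal L(\theta_0)\big].$$
- If $\mathcal L^\star>0$, apply Markov's inequality to (6) with $\epsilon/2$. Then $\mathcal L(\theta_T)\le\chi(1+\epsilon)\mathcal L^\star$ with probability at least $1-q$, provided that
$$T\ge2(1+16/\epsilon)^p\log\frac{2\mathcal L(\theta_0)}{q\epsilon\mathcal L^\star}.\tag{7}$$

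We next recover the stationarity conclusion of [1]. Suppose that $\Theta$ is compact. By strong convexity, the functions $\ell_k(\theta)=\|x^k(\theta)-\bar x^k\|^2$ are defined and Lipschitz on a convex neighborhood of $\Theta$, with a common constant $\Lambda$.

For small $r>0$, let $g(\theta)=\mathbf E\,\mathcal L(\theta+rU)$, where $U$ is uniform on the unit ball. Starting from $\phi_1=\theta_T$, run the projected form of the method of [1]:
$$\phi_{t+1}=\Pi_\Theta\big(\phi_t-\eta_t\nabla\ell_{k_t}(\phi_t+rU_t)\big),\qquad\eta_t=\eta\,t^{-3/4}.$$
Here $k_t$ and $U_t$ are independent and uniform.

**Corollary V.1.** *Let Assumption 1 hold, with $\Theta$ compact. For every $\xi>0$, we can choose $r,\eta>0$ such that*
$$\mathbf E\big\|\phi_t-\Pi_\Theta(\phi_t-\nabla g(\phi_t))\big\|\to0,\qquad\limsup_{t\to\infty}\mathbf E\,\mathcal L(\phi_t)\le\mathbf E\,\mathcal L(\theta_T)+\xi .$$

*Proof.* We follow the Moreau envelope argument of [27]. On $\Theta$ we have $|g-\mathcal L|\le\Lambda r$. The sampled gradients are unbiased for $\nabla g$ and have norm at most $\Lambda$. Since $\nabla g$ averages a bounded function over a ball, it is $L$-Lipschitz for some $L=L(r)>0$.

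Let $M(\phi)=\min_{y\in\Theta}\{g(y)+L\|y-\phi\|^2\}$. The objective is $L$-strongly convex, so its minimizer $\hat\phi$ is unique and 2-Lipschitz in $\phi$. With $d_t=\|\phi_t-\hat\phi_t\|$, the optimality condition for $\hat\phi_t$ gives
$$\nabla g(\phi_t)^T(\phi_t-\hat\phi_t)\ge Ld_t^2,\qquad\big\|\phi_t-\Pi_\Theta(\phi_t-\nabla g(\phi_t))\big\|\le(2+3L)d_t.$$
Using $y=\hat\phi_t$ in the definition of $M(\phi_{t+1})$, we obtain
$$\mathbf E\,M(\phi_{t+1})\le\mathbf E\,M(\phi_t)-2L^2\eta_t\,\mathbf E\,d_t^2+L\Lambda^2\eta_t^2.\tag{8}$$

Thus $\sum_t\eta_td_t^2<\infty$ almost surely, and so $\liminf d_t=0$. Since $|d_{t+1}-d_t|\le3\Lambda\eta_t$, each sufficiently late passage from below a level $s>0$ to above $2s$ adds at least a fixed positive amount to this series. Hence $d_t\to0$ almost surely, and also in expectation by boundedness. This proves the first claim.

We also have $g(\phi_t)\le M(\phi_t)+\Lambda d_t$ and $M(\phi_1)\le g(\phi_1)$. Summing (8) gives
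$$\limsup_t\mathbf E\,\mathcal L(\phi_t)\le\mathbf E\,\mathcal L(\theta_T)+2\Lambda r+3L\Lambda^2\eta^2.$$
It remains to choose first $r$ and then $\eta$ small enough. ∎

## VI. Examples

### A. Cournot games

In the Cournot game of [1], $n$ firms choose $x_i\ge0$ and face the price $\theta_1-\theta_2\sum_ix_i$. Then $R=\theta_2(I+\mathbf 1\mathbf 1^T)$ and $m=h=1$. If $0<b_-\le\theta_2\le b_+$ on $\Theta$, we can take $\chi=\big((n+1)b_+/b_-\big)^2$.

For a monopolist with a known demand slope, and an intercept affine in $\theta$, we have $\chi=1$. In this case, Algorithm 1 converges in value to the global minimum on every dataset.

### B. Congestion games

In the congestion game of [1], each agent routes a flow through a graph with edge set $E$, so $m=|E|$. If the edge costs lie in $[C_-,C_+]$ with $C_->0$, we can take $\kappa=(n+1)C_+/C_-$.

Before scaling, the flow constraints are totally unimodular. Any independent set of rows therefore has a right inverse with entries in $\{0,\pm1\}$, whose norm is at most $m$. The rows have norm at most $\sqrt m$, so $h\le m^{3/2}$ and $\chi\le|E|^4\kappa^2$.

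### C. Stationary points with a large loss

Consider $p$ agents and one observation. For $0<\omega\le1/2$ and $\upsilon>0$, let agent $i$ minimize $\frac12\|x_i\|^2-\upsilon\theta_ix_{i1}$ over the triangle
$$\{x\in\mathbf R^2:|x_1|\le\omega x_2,\ x_2\le1\}.$$
Projecting $(\upsilon\theta_i,0)$ onto the triangle gives
$$x_i(\theta)=\frac{\upsilon\omega}{1+\omega^2}\big(\omega\theta_i,\ |\theta_i|\big),\tag{9}$$
as long as the second coordinate is at most one. Here $\kappa=1$ and $m=2$. The Gram matrices of the three pairs of rows give $h^2=(1+\omega^2)/(2\omega^2)$.

Take $\omega=1/2$, $\upsilon=1$, $\Theta=[-2,2]^p$, and $\bar x_i=(1/5,2/5)$. Then $\chi=5$ and $\mathcal L^\star=\mathcal L(\mathbf 1)=0$. Letting $\epsilon\to\infty$ in (6) shows that Algorithm 1 satisfies $\mathbf E\,\mathcal L(\theta_T)\le5e^{-T/2}\mathcal L(\theta_0)$ from every starting point.

Now run the method of [1], with steps $t^{-3/4}$ and smoothing radius $r\le1/4$. For $-5/2\le\theta_i\le0$, agent $i$ contributes
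$$\tfrac15(\theta_i+3/5)^2+16/125$$
to the loss. If $\theta_i\in[-2,-r)$, its next value is a convex combination of $\theta_i$ and a point of $[-3/5-r,-3/5+r]$. It therefore stays in $[-2,-r)$. From a uniform starting point, the loss remains at least $16/125$ forever with probability at least $1-(9/16)^p$.

## VII. Lower bounds

### A. Number of convex programs

Consider algorithms that know the dataset and have unlimited computing power, but access $\Theta$ only through an oracle. Given a closed convex function $F:\mathbf R^p\to\mathbf R\cup\{+\infty\}$, the oracle returns a minimizer of $F$ over $\Theta$. An iteration of Algorithm 1 costs one call. So does a projected gradient step, or the minimization of any convex surrogate loss.

**Theorem VII.1.** *There is an absolute constant $c>0$ with the following property. For all $p\ge2$ and $\epsilon>0$, there are a dataset with $\chi=1$ and a random compact convex set $\Theta$, with an oracle, such that every randomized algorithm making at most $T$ calls has an output $\hat\theta$ satisfying*
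$$\Pr\big[\hat\theta\in\Theta\text{ and }\mathcal L(\hat\theta)\le(1+\epsilon)\mathcal L^\star\big]\le(T+2)(1+1/\epsilon)^{-cp}.$$

Since $1+16/\epsilon\le(1+1/\epsilon)^{16}$, this matches (7) up to the constant in the exponent and the logarithm.

*Proof.* Let $v\in\mathbf R^p$ be random, with a finitely supported law $\nu_0$. For $s>0$, define the compact convex sets
$$J=\{\mathbf E_\nu v:\operatorname{KL}(\nu\|\nu_0)\le s\},\qquad\Theta_v=\operatorname{conv}(J\cup\{v\}).$$

We claim that a convex set $H$ disjoint from $J$ meets $\Theta_v$ with probability less than $e^{-s}$. Let $S$ be the set of values of $v$ for which it does, and suppose that $\nu_0(S)\ge e^{-s}$. The law of $v$ conditioned on $S$ has divergence at most $s$, so its mean $\bar v$ lies in $J$.

For each $v\in S$, choose a point $t_vv+(1-t_v)y_v\in H$ with $y_v\in J$ and $0<t_v\le1$. Average these points with weights proportional to $\nu_0(v)/t_v$. The average lies in $H$. It is also a convex combination of $\bar v$ and the $y_v$, so it lies in $J$. This contradiction proves the claim.

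For each $F$, fix a minimizer over $J$, and let the oracle return it whenever it is also a minimizer over $\Theta_v$. Fix the algorithm's random seed and run it with the answers for $J$. This produces queries $F_1,\dots,F_T$ and an output $\hat\theta$ that do not depend on $v$.

Apply the claim to the sets $\{F_t<\min_JF_t\}$ and to $\{\hat\theta\}\setminus J$. With probability at least $1-(T+1)e^{-s}$, the run on $\Theta_v$ is the same, and its output lies either in $J$ or outside $\Theta_v$. It therefore suffices to choose the data, $\nu_0$, and $s\ge cp\log(1+1/\epsilon)$ so that
$$\Pr\Big[\min_J\mathcal L>(1+\epsilon)\mathcal L(v)\Big]\ge1-e^{-s}.\tag{10}$$

We use one agent with $X^k=[0,1]$, $R^k=1$, and $\bar x^k=0$. Then $\chi=1$ and $x^k(\theta)=\Pi_{[0,1]}(-c^k(\theta))$. In both cases below, $\nu_0$ is a product law, so the divergences of the marginals of $\nu$ sum to at most $\operatorname{KL}(\nu\|\nu_0)$.

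*Case $\epsilon\ge1/128$.* Let $v$ have independent Bernoulli entries with mean $\pi=1/(4(1+\epsilon))$, and let $s=\pi p/16$. Use $K=p$ observations with $c^k(\theta)=-2\theta_k/\pi$.

A Bernoulli marginal with mean at most $\pi/2$ has divergence at least $\pi/8$. Thus every point of $J$ has at least $p/2$ coordinates above $\pi/2$, and $K\mathcal L\ge p/2$ on $J$. By the Chernoff bound,
$$K\mathcal L(v)=\sum_kv_k<2\pi p=\frac{p}{2(1+\epsilon)}$$
with probability at least $1-e^{-\pi p/3}$. This proves (10). The required bound on $s$ follows from $\log(1+1/\epsilon)\le129/(1+\epsilon)$.

*Case $\epsilon<1/128$.* Let $Q=\lfloor1/(2\epsilon)\rfloor\ge64$, $d=\lfloor p/2\rfloor$, and $s=(d/4)\log(Q/4)$. Draw $N_1,\dots,N_d$ independently and uniformly from $\{1,\dots,Q\}$. Set $(v_{2i-1},v_{2i})=(N_i,N_i^2)$, and set any remaining coordinate to zero. Use $K=dQ$ observations, indexed by $i\le d$ and $j\le Q$, with
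$$-c^{ij}(\theta)=2(\theta_{2i}-2j\theta_{2i-1}+j^2).$$

At $\theta=\mathbf E_\nu v$, this equals $2\,\mathbf E_\nu(N_i-j)^2\ge2\,\nu(N_i\ne j)$. Observation $(i,j)$ thus has squared error one unless $\nu(N_i=j)>1/2$, which holds for at most one $j$ for each $i$. In that event, $N_i$ has entropy at most $\log2+\frac12\log Q$, and hence divergence at least $\frac12\log(Q/4)$.

For a point of $J$, this can happen for at most $d/2$ indices $i$. Therefore $K\mathcal L\ge Qd-d/2$ on $J$, whereas $K\mathcal L(v)=(Q-1)d$. Since $\epsilon\le1/(2Q)$, (10) follows. Finally, $d\ge p/3$, $Q/4\ge Q^{2/3}$, and $1+1/\epsilon\le Q^2$ give $s\ge(p/36)\log(1+1/\epsilon)$. ∎

### B. Conditioning and unknown constraints

The last result concerns explicit instances. It shows that the exponent of $h$ in $\chi$ cannot be reduced in polynomial time, and it explains the restriction to known constraints.

**Proposition VII.1.** *The following tasks are NP-hard, even with $K=1$, $R=I$, and a polytope $\Theta$.*

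1. *Finding $\theta\in\Theta$ with $\mathcal L(\theta)\le p^Ch^{2-\delta}\mathcal L^\star$ when $m=2$, for any fixed $C>0$ and $0<\delta<2$.*
2. *Deciding whether $\mathcal L^\star=0$, when the right-hand sides of the constraints may be affine in $\theta$.*

*Proof.* We reduce from Partition: given positive integers $w_1,\dots,w_p$ with $p\ge2$, decide whether $w^Ty=0$ for some $y\in\{\pm1\}^p$. Let $W=\|w\|^2\ge p$ and $\Theta=\{\theta\in[-1,1]^p:w^T\theta=0\}$.

For the first task, use the game (9) with $\upsilon=(1+\omega^2)/\omega$ and $\bar x_i=(0,1)$. Then $h\le1/\omega$ and
$$\mathcal L(\theta)=\sum_i\big(\omega^2\theta_i^2+(1-|\theta_i|)^2\big).$$
If a partition exists, then $\mathcal L^\star\le p\omega^2$. Otherwise, take any $\theta\in\Theta$ and a nearest sign vector $y$. We get $1\le|w^T(y-\theta)|^2\le W\mathcal L(\theta)$.

Choose $\omega=W^{-N}$ for a fixed integer $N>(C+2)/\delta$. Then $p^Ch^{2-\delta}\cdot p\omega^2<1/W$, so the stated approximation distinguishes the two cases.

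For the second task, let agent $i$ minimize $x_i^2/2-\theta_ix_i$ subject to $-2\le x_i\le-\theta_i$, and let $\bar x_i=-1$. Then $x_i(\theta)=-|\theta_i|$, so $\mathcal L^\star=0$ exactly when a partition exists. ∎

## VIII. Conclusions

For quadratic potential games with affine costs and known constraints, random active sets give a finite-time bound on the unsmoothed loss relative to its global minimum, on every dataset. A gradient phase adds the stationarity guarantee of [1]. In the oracle model, the number of convex programs is optimal up to the constant in the exponent and a logarithm. The factor $\chi$ remains in our bound for coupled games, and we do not know the best dependence on $\kappa$ and $m$.
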